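# Chain-of-Thought Trades Dimension for Steps: Tight Bounds for Graph Traversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta, Chakrabarty and Das (2026) run depth-first search (DFS) and Dijkstra's algorithm on $n$-vertex digraphs in $O(n)$ chain-of-thought (CoT) steps. Their unique hard-attention decoders have dimension $\Theta(n)$, and they ask how small the dimension can be. We determine the whole trade-off for DFS when the adjacency matrix is given one entry per token. At dimension $d$, between $C\log n$ and $n$, the optimal number of steps is

$$\left(\frac{n^2}{d^2}+\frac{n^{3/2}}{d^{1/2}}\right)n^{\pm o(1)}.$$

Linear-step DFS therefore needs dimension $n^{1-o(1)}$. The first term is also a lower bound for reachability, and hence for breadth-first search (BFS) and Dijkstra's algorithm. The lower bounds are unconditional and allow any constant number of layers and heads, arbitrary feed-forward maps and infinite precision. The matching construction uses ReLU layers, two heads and $O(\log n)$-bit integers.

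## 1 Introduction

Attention lets a decoder traverse a dense graph without spending a step on each edge. In the constructions of Dutta et al. (2026), DFS takes one CoT step per traverse or backtrack move, and Dijkstra's algorithm takes $n-1$ steps. The authors note the advantage over classical implementations and leave the optimal embedding dimension open.

Their dimension $\Theta(n)$ serves two purposes. It holds a row of the adjacency matrix in each input token, and it lets a query describe the entire visited set. The first need comes from the input format and disappears if each matrix entry has its own token. We ask whether the second can be avoided.

A decoder of dimension $d$ can describe the visited set in about $n/d$ pieces, which suggests $n^2/d$ steps. This estimate is correct at both ends of the range and polynomially too large in between. For $d=n^\delta$, the true exponent is $2-2\delta$ up to $\delta=1/3$, and $(3-\delta)/2$ afterwards. In the first regime the main cost is certifying that edges are absent. In the second, it comes from not knowing which vertex DFS will visit next.

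Our **contributions** are as follows.

- Reachability requires $n^{2-o(1)}/d^2$ steps (Theorem 1). At polylogarithmic dimension, the step advantage of Dijkstra's algorithm over its classical quadratic implementation is at most $n^{o(1)}$.
- DFS also requires $n^{3/2-o(1)}/d^{1/2}$ steps (Theorem 2). For linear-step DFS, linear dimension is optimal up to a factor $n^{o(1)}$.
- A deterministic decoder matches the sum of these bounds (Theorem 3). It also performs BFS, with the optimal exponent for $d\le n^{1/3}$.

**Organization.** Sections 2 and 3 fix the problems and the model. Section 4 states the results with proof sketches, and Section 5 concludes. The appendices contain the complete proofs.

**Related Works.** Amiri et al. (2025) prove a hard-attention CoT lower bound for reachability on sparse graphs, nearly linear in the number of vertices. Ma and Sojoudi (2026) bound the size of one-layer, finite-precision Transformers performing DFS. Li et al. (2026) simulate classical algorithms with polylogarithmic width and overhead. To our knowledge, no earlier result determines how the number of traversal steps depends on dimension. Appendix A gives further comparisons and credits the techniques we use.

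## 2 Graphs and Their Traversal

Let $G$ be a simple digraph on $[n]$ with adjacency matrix $(a_{uv})$. DFS starts at vertex $1$. It moves to the least unvisited out-neighbor of the current vertex, and backtracks if there is none. This is the traversal realized by Dutta et al. The *DFS order* lists the vertices in order of discovery.

*Reachability* asks whether vertex $2$ can be reached from vertex $1$. Its answer can be read from the DFS order or from BFS distances. It can also be read from Dijkstra distances on the complete digraph in which edges of $G$ have weight $1$ and non-edges have weight $n$.

The prompt consists of $n^2$ tokens $x_{uv}$ in row-major order. The embedding of $x_{uv}$ may be any function of $(u,v,a_{uv})$.

**Observation (linear dimension still gives linearly many steps).** Embed $x_{uv}$ as $(e_u,e_v,a_{uv})$, and let $vst$ indicate the visited set. The score $\mathbb 1[u=u_0]+a_{uv}-vst(v)$, with leftmost tie-breaking, finds the least unvisited out-neighbor of $u_0$ if one exists. On a weighted graph, the score $\Gamma(vst(u)-vst(v))-\mathrm{dist}(u)-a_{uv}$, for large $\Gamma$, finds Dijkstra's next vertex. One attention operation per move therefore suffices in this format too.

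Logarithms are binary, $n$ is sufficiently large, and $\sigma=\lceil\sqrt{\log n}\rceil$. The notation $\tilde O$ hides powers of $\log n$.

## 3 Transformer Decoder and CoT

**Unique Hard Attention.** A head at a position with state $z$ selects the leftmost accessible position $j$ maximizing $\langle \mathsf Q(z),\mathsf K(z_j)\rangle$. Each prompt position has access to a fixed nonempty set of prompt positions, so both causal and bidirectional prompts are covered. The start token $y_0$ and the generated tokens have access to themselves and all earlier positions.

**General Decoders.** A decoder with $L$ layers and $H$ heads has *rank* $d$ if each head's maps $\mathsf Q,\mathsf K$ take values in $\mathbb R^d$. These maps are otherwise arbitrary. A layer replaces each state by an arbitrary function of that state and the $H$ selected states. The token $y_0$ is fixed, and $y_{t+1}$ is an arbitrary function of the final state at $y_t$. The decoder *solves a problem in $T$ steps* if a fixed function of $y_1,\dots,y_T$ gives the answer on every $n$-vertex input. All these maps may depend on $n$.

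**Standard Decoders.** Our construction uses the architecture of Dutta et al. without its bilinear extensions. Queries, keys, values and output projections are linear. Each layer applies $W_2\operatorname{ReLU}(W_1\,\cdot)$ to the sum of its input and its attention output, and generated vectors are fed back unchanged. Embedding dimension $d$ implies rank at most $d$.

## 4 Main Results

### 4.1 Lower Bounds on Graph Traversal

The constants in this subsection depend only on $L$ and $H$.

**Theorem 1.** *A general decoder of rank $d$ that solves reachability needs*
$$T\ge \frac{n^2}{d^2}\,2^{-O(\sqrt{\log n})}.$$

*Proof Sketch.* We hide a graph on $n^{1-o(1)}$ vertices inside a random graph. Random restrictions limit what the prompt tokens can compute about it. Queries in $\mathbb R^d$ order the possible keys in only $n^{O(d)}$ ways. Consequently, the result of each attention operation is certified by a subgraph on $O(d\log n)$ hidden vertices. To certify that a cut is empty, these subgraphs must cover it (Appendices B and C). ∎

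**Theorem 2.** *For $1\le d\le n$, a general decoder of rank $d$ that computes the DFS order needs*
$$T\ge \frac{n^{3/2}}{d^{1/2}}\,2^{-O(\sqrt{\log n})}.$$

*Proof Sketch.* We make DFS perform $n^{1-o(1)}$ successive table lookups. Each reads one of about $\sqrt{n/d}$ cells, chosen by the earlier answers. A cell's contents are hidden among about $\sqrt{nd}$ columns. Reading all candidates in advance costs about $\sqrt{n/d}$ steps per lookup. Waiting until the address is known and then scanning the columns costs the same. Appendix D shows that no other strategy does substantially better. ∎

### 4.2 A Matching CoT Construction

**Theorem 3.** *There is a constant $C$ such that, for $C\log n\le d\le n$, a standard decoder outputs the DFS order in*
$$\left(\frac{n^2}{d^2}+\frac{n^{3/2}}{d^{1/2}}\right)2^{O(\sqrt{\log n}\,\log\log n)}$$
*steps. It has at most $C$ layers and two heads, its embedding dimension and feed-forward width are at most $d$, and it uses $O(\log n)$-bit integers. The same holds for BFS distances.*

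*Proof Sketch.* Divide the vertices into intervals of length about $\sqrt{nd}$. Every vertex stores one unvisited out-neighbor in each interval, if it has one. When a stored neighbor is visited, replacements are found in batches, with one attention operation examining nearly $d$ rows and $d$ columns. A recursive load-balancing rule keeps the number of replacements small (Appendix E). ∎

**Corollary 4.** *Let $d=n^\delta$ with $0<\delta\le1$. With two heads and any sufficiently large constant number of layers, the optimal number of steps for DFS is*
$$n^{\max\{2-2\delta,\ (3-\delta)/2\}\pm o(1)}.$$
*For $\delta\le1/3$, the same holds for BFS distances and reachability.*

## 5 Conclusion

The linear dimension in the DFS decoder of Dutta et al. remains necessary, up to $n^{o(1)}$, after the input has been split into single entries. Every polynomial saving in dimension costs a polynomial factor in steps, and Corollary 4 gives the exact exponent. For Dijkstra's algorithm, the least rank permitting linearly many steps lies between $n^{1/2-o(1)}$ and $O(n)$. Determining it remains open.

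## Limitations

The theorems concern one matrix entry per token. With whole rows as tokens and $p$-bit coordinates, merely distinguishing the source's possible rows forces $dp\ge n-1$. Our hard instances are dense, so they give no bound for the tree measures studied by Dutta et al. The lower bounds do not cover averaging or softmax attention. The construction uses hash tables whose existence is proved probabilistically, and we do not claim uniformity. Upper and lower bounds match only up to subpolynomial factors.

## Appendix A. Related Works

Hahn (2020) applied random restrictions to hard attention, and Amiri et al. (2025) extended the method to CoT. Their bounds do not depend on dimension. By the observation in Section 2, no such bound can exceed $O(n)$ for our problems.

Ma and Sojoudi (2026) show that one-layer DFS on dense digraphs needs the product of heads, width and precision to be $\Omega(n^2)$, and give a nearly linear construction with two layers. Yehudai et al. (2025) study the width needed for graph tasks without CoT. The simulations of Li et al. (2026) give $\tilde O(n^2)$ steps for traversal of dense graphs. Theorem 1 shows that this exponent is optimal for unique hard attention at polylogarithmic width on matrix inputs.

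We borrow several ideas.

- The view of a head as an ordered list of tests comes from Barceló et al. (2025).
- Lemma 5 adapts the vertex restrictions of Beame (1990) and Razborov's encoding proof of Håstad's switching lemma (see Beame, 1994). We follow a single branch of the decision tree, which gives a tail small enough for a union bound over all queries.
- Our switches are the standard parity gadget, also used by Amiri et al.
- Computing by greedy traversal goes back to Reif (1985) and Anderson and Mayr (1987). Our instance is a form of pointer chasing (Nisan and Wigderson, 1993) with a Feistel recursion.
- Balancing stored neighbors has precedents in Blikstad et al. (2021) and Bhattacharya et al. (2022). Keeping memory as a log of generated tokens follows Li et al.

## Appendix B. Restrictions and Lists

Fix a finite set of *atoms* and Boolean variables indexed by distinct sets of one or two atoms. A variable is *inside* $U$ if its atoms belong to $U$. A *term* is a satisfiable conjunction of literals, and its *width* is the number of atoms involved. A *list* is a sequence of terms, and its *answer* is the first true term.

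An *$\varepsilon$-restriction* $(P,\alpha)$ lets each atom survive in $P$ independently with probability $\varepsilon$. It assigns independent uniform values $\alpha$ to all variables not inside $P$.

To *explore* a restricted list, start with $U=\emptyset$. A variable is *known* if it is fixed by $\alpha$ or is inside $U$. Repeat the following.

1. Take the first term with no literal known to be false. Stop if there is none, or if all its variables are known.
2. Add the atoms of its unknown variables to $U$, and obtain values for all variables newly inside $U$.

When the exploration stops, the answer is determined by $\alpha$ and the values inside $U$. A *rule* supplies the values in step 2 as a fixed function of the sequence of sets $U$ so far.

**Lemma 5.** *Suppose all terms have width at most $r$, and $\theta=r2^{r+2}\varepsilon\le1/4$. For every rule, the probability that the exploration reaches $|U|\ge k$ is at most $2\theta^k$.*

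*Proof.* Stop as soon as $|U|\ge k$, and consider the restrictions for which $|U|=k'$ at that moment. Let $C_1,C_2,\dots$ be the terms taken, and let $N_i$ be the set of atoms added for $C_i$. The unknown variables of $C_i$ each involve an atom of $N_i$, so there are at most $r|N_i|$ of them. These sets of variables are disjoint for different $i$.

Call $(P\setminus U,\alpha')$ an *image* of $(P,\alpha)$ if $\alpha'$ extends $\alpha$ and, for each $i$, satisfies the literals of $C_i$ that were unknown when $C_i$ was taken. At most $rk'$ new values are prescribed. The images therefore have total probability at least
$$\Pr[(P,\alpha)]\left(\frac{1-\varepsilon}{\varepsilon}\right)^{k'}2^{-rk'}.$$

For each added atom, record its index within its term and whether it is the last atom of its set $N_i$. There are at most $(2r)^{k'}$ such records.

An image and a record determine $(P,\alpha)$. Suppose $N_1,\dots,N_{i-1}$ have been recovered. Overwrite $\alpha'$ inside their union with the values supplied by the rule. Every term before $C_i$ now has a false literal, while $C_i$ is true. This identifies $C_i$, and the record gives $N_i$. We thus recover $U$, and with it $P$ and $\alpha$.

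The restrictions under consideration consequently have probability at most $(2r\,2^r\varepsilon/(1-\varepsilon))^{k'}\le\theta^{k'}$. Summing over $k'\ge k$ proves the lemma. ∎

A *list algorithm* adaptively evaluates lists whose variables are the adjacency entries of a digraph $G$. It is *$k$-local at $G$* if, for each list evaluated on $G$, there is a set $U$ of at most $k$ vertices such that:

- the answer mentions only entries in $U\times U$;
- every digraph agreeing with $G$ on $U\times U$ gives the same answer.

**Proposition 6.** *Suppose a general decoder of rank $d$ solves reachability, or computes the DFS order, in $T$ steps. There are $m=n2^{-O(\sigma)}$, $k=O(d\log n)$ and a random list algorithm $\mathcal T$ for the same problem on $m$ vertices with these properties.*

1. *It is always correct, and evaluates $Q=LHT$ lists, each of length $n^{O(1)}$.*
2. *For each outcome of its randomness, all its lists draw on one set of $n^{O(1)}$ terms, each with $O(\log n)$ literals.*
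3. *For every fixed $G$, it is $k$-local at $G$ with probability at least $1-n^{-9}$.*

*Proof.* Put $r=2+LH\sigma$, $\varepsilon=2^{-C'\sigma}$ and $B=\lceil2\varepsilon^{-L}\ln n\rceil$, where $C'$ is a large constant.

*The host graph.* A *switch* with bits $z_1,\dots,z_B$ has vertices $(i,e)$ for $0\le i\le B$ and $e\in\{0,1\}$, and edges $(i-1,e)\to(i,e\oplus z_i)$. It is entered at $(0,0)$ and left from $(B,1)$. It is *open* when its bits have odd parity, and is a dead end otherwise.

Take $m$ core vertices. Give each of them $B$ *outlets* and $B$ *inlets*, with a private switch from it to each outlet and from each inlet to it. For every outlet and every inlet, a *matrix variable* decides whether there is an edge from the former to the latter.

With $m=\lfloor n/(1+2B(2B+3))\rfloor$, this uses at most $n$ vertices, and we pad with isolated ones. Number the core vertices first, and order the inlets by their core vertices.

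The atoms are the outlets, the inlets and one private atom for each switch bit. Each prompt token depends on at most one variable. We apply $L$ successive $\varepsilon$-restrictions.

*Simplifying the prompt.* An *atom tree* adaptively picks atoms and learns all variables inside the picked set. If it picks at most $r$ atoms on every branch, it has at most $2^{r^2}$ leaves, each described by a term of width at most $r$. Restrictions do not increase its depth.

We claim that after $i\le L-1$ restrictions, except with probability $i/n$, every prompt state after layer $i$ has an atom tree of depth at most $2+iH\sigma$. This is clear for $i=0$.

For the next layer, fix a position, a leaf of its tree and a head. This fixes the query. Sort all pairs consisting of an accessible position and a leaf of its tree by decreasing score, breaking ties by position. The first true leaf identifies the selected position and its state. There are at most $Hn^22^{r^2}$ such lists.

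Apply the next restriction. Before an exploration reaches $\sigma$ atoms, it uses at most $\sigma^2$ supplied values. Hence, if any assignment makes it reach $\sigma$ atoms, so does one of the $2^{\sigma^2}$ rules that read values from a fixed string. By Lemma 5, this happens for some list with probability at most
$$2Hn^22^{r^2+\sigma^2}\theta^\sigma\le1/n,$$
when $C'$ is large. Otherwise, run the position's old tree followed by its $H$ explorations. This computes its new state and proves the claim.

*Counting queries.* After $L-1$ restrictions, each layer has at most $M=n^22^{r^2}=n^{O(1)}$ pairs of a prompt position and a leaf of its input state's tree. For a given head, each pair has a fixed key. A query in $\mathbb R^d$ sorts these pairs into a list whose answer gives the best prompt position and its state.

This order is determined by the signs of at most $M^2$ linear forms in the query. By the standard bound for hyperplane arrangements, $N$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ sign patterns. All possible queries therefore give a family $\mathcal F$ of $n^{O(d)}$ lists.

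Attention among $y_0,y_1,\dots$ needs no further access to the input. The whole generation is thus determined by $LHT$ adaptive evaluations of lists from $\mathcal F$.

*Inserting $G$.* Apply the last restriction. Each atom survives all $L$ rounds independently with probability $\varepsilon^L$. Except with probability $n(1-\varepsilon^L)^B\le1/n$, every core vertex has a surviving outlet and inlet, and every switch has a surviving bit. Let $\mathcal E$ be the event that this holds and the simplification succeeded. Then $\Pr[\mathcal E]\ge1/2$.

On $\mathcal E$, set the surviving switch bits so that precisely the switches of surviving outlets and inlets are open. This choice does not depend on $G$. Set each surviving matrix variable from an outlet of $u$ to an inlet of $v$ equal to the entry $a_{uv}$ of $G$.

Nonsurviving outlets are unreachable, and nonsurviving inlets are dead ends. Reachability between core vertices is therefore as in $G$. Moreover, when DFS enters the first surviving outlet of $u$, it proceeds to the unvisited out-neighbors of $u$ in $G$ in increasing order. Later outlets of $u$ lead to no new core vertex. The DFS order of the host, restricted to the core, is that of $G$.

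Substitute these values into the lists and delete unsatisfiable terms. Conditioned on $\mathcal E$, this defines $\mathcal T$ and gives properties 1 and 2.

*Locality.* Fix $G$ and the first $L-1$ restrictions. Consider the $2^k$ rules that answer matrix variables according to $G$ and read successive switch bits from a fixed $k$-bit string. However the switches were set, the actual exploration follows one of these rules until it reaches $k$ atoms.

By Lemma 5, the probability that this size is reached for any list in $\mathcal F$ is at most $2|\mathcal F|(2\theta)^k\le n^{-10}$, for a suitable $k=O(d\log n)$. Otherwise, the core vertices of the explored outlets and inlets form the required set $U$. Conditioning on $\mathcal E$ at most doubles the failure probability. ∎

## Appendix C. Reachability

*Proof of Theorem 1.* Split $\{3,\dots,m\}$ into nearly equal sets $X,Y$. Let $G$ have all edges from $1$ to $X$, all edges from $Y$ to $2$, and no others. By Proposition 6, some correct list algorithm is $k$-local at $G$.

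Its $Q$ sets $U\times U$ must cover $X\times Y$. Otherwise, adding an uncovered edge would make $2$ reachable without changing any answer. Hence $LHTk^2\ge|X||Y|=\Omega(m^2)$, which gives the theorem. ∎

## Appendix D. DFS

Take $\mathcal T,m,k,Q$ from Proposition 6. It suffices to prove
$$Q\ge \frac{m\sqrt{m/k}}{\log^{O(1)}n}.\tag{1}$$

A correct algorithm has at least $(m-1)!$ possible outputs and at most $n^{O(Q)}$ runs, so $Q=\Omega(m)$. We may therefore assume $m/k\ge\log^{20}n$.

Let $R=2^h$ be the largest power of two not exceeding $\sqrt{m/k}$, and put
$$w=\left\lfloor\frac{m}{R\log^7n}\right\rfloor\ge n^{1/3},\qquad \ell=wR,\qquad \mu=\lceil\log^2n\rceil.$$
We use the fact that a sum of independent indicators with mean $x$ is at least an integer $t$ with probability at most $x^t/t!$.

### D.1 A Chain of Lookups

A *cell* is a pair $c=(s,u)$ with *layer* $s\in[\ell]$ and *address* $u\in\{0,1\}^h$. It has bits $b(c)\in\{0,1\}^h$ and positions $p(c)\in[w]^h$. All these values are uniform, mutually independent, and independent of $\mathcal T$. Define the *chain cells* $c_s=(s,u_s)$ by
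$$u_0=u_1=0,\qquad u_{s+1}=u_{s-1}\oplus b(s,u_s).\tag{2}$$

The $R$ *continuations* of a cell $(s,u)$ follow (2) from $(u_s,u_{s+1})=(u,v)$, one for each $v$. Call the cell *bad* if some cell in a later layer lies on more than $\mu$ of them. This depends only on bits in layers after $s$.

**Lemma 7.** *The probability that any cell is bad is $n^{-\omega(1)}$.*

*Proof.* The continuations are distinct in layer $s+1$. Since (2) is invertible, their pairs $(u_{t-1},u_t)$ remain distinct for every $t>s$.

Condition on the layers before $t$, and group the continuations by $u_t$. Members of one group have distinct values of $u_{t+1}$. A group of size $x$ thus contributes one continuation to a given cell of layer $t+1$ with probability $x/R$, and none otherwise. Different groups contribute independently, and the total mean is $1$. The tail bound $1/\mu!$ and a union bound over pairs of cells finish the proof. ∎

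### D.2 Making DFS Follow the Chain

A vertex *jumps* to a set if its out-neighbors are exactly that set. DFS then moves to the least unvisited member.

Consider a network of finite automata passing a single message. On each activation, an automaton changes state and either sends a message to an automaton or jumps to a specified vertex set. Its action may depend on its state, the message and the number of its previous activations.

**Lemma 8.** *DFS can simulate such a network without backtracking. An automaton with state set $S$, message alphabet $\Sigma$ of size at least two, and at most $t$ activations uses $O(t|\Sigma|^2|S|)$ vertices.*

*Proof.* We use ring vertices, tape vertices and exits, numbered in that order.

A *ring* on $\{1,\dots,N\}$ has edges $\rho_z\to\rho_{z+1}$ and $\rho_z\to o_{z+1}$, with indices modulo $N$, where the $o_z$ are exits. On entering a fresh ring at $\rho_z$, DFS visits every ring vertex and leaves through $o_z$.

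A *register* is a ring with tape vertices $\tau_0,\dots,\tau_N$ and further exits $o'_z$. For $1\le z\le N$, it has the additional edges
$$\tau_z\to\rho_z,\qquad \tau_{z-1}\to\tau_z,\qquad \tau_{z-1}\to o'_z.$$
To *write* $z$, enter at $\tau_z$. DFS goes around the ring and leaves through $o_z$. To *read* the register later, enter at $\tau_0$. The ring and $\tau_z$ are already visited, so DFS follows the tape to $\tau_{z-1}$ and leaves through $o'_z$. In both cases the exit identifies $z$.

For activation $i$ of an automaton, create an entry ring on $\Sigma$. Also create a register $\mathrm{Reg}(i,\gamma)$ on $\Sigma\times S$ for each $\gamma\in\Sigma$. Number the entry rings in order of $i$. To send $\gamma$, jump to the set of vertices $\rho_\gamma$ in all the recipient's entry rings. Earlier rings are completely visited, so DFS enters the next fresh one.

Its exit $o_\gamma$ reads $\mathrm{Reg}(i-1,\gamma)$, which holds the message and starting state of the preceding activation. These determine the current state $\pi$. For $i=1$, use the initial state instead. DFS then writes $(\gamma,\pi)$ into each register of activation $i$ in turn. This is possible because each write's exit identifies the value written. The last exit performs the required action. ∎

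Divide the steps $s\in[\ell]$ into $R$ *epochs* by writing $s=(i-1)w+g$, with $i\in[R]$ and $g\in[w]$. Our graph $G(b,p)$ contains:

- $\mu$ copies of each *row* $(g,u,j)$, where $u\in\{0,1\}^h$ and $j\in[h]$;
- $\mu$ copies of each *column* $(i,y)$, where $y\in[w]$;
- $hw$ copies of each *default column* $(i,w+1)$.

Column copies are ordered lexicographically by $(i,y)$. Every row copy has edges to all default column copies. For $c=((i-1)w+g,u)$, all adjacency entries from copies of $(g,u,j)$ to copies of $(i,y)$ equal
$$b_j(c)\,\mathbb 1[p_j(c)=y].\tag{3}$$

**Lemma 9.** *The graph can be completed to $m$ vertices, with all other entries independent of $(b,p)$, so that a fixed function of its DFS order equals $(b(c_1),\dots,b(c_\ell))$ with probability $1-o(1)$.*

*Proof.* Add the following automata using Lemma 8.

There is a one-state *controller*, which the source activates first. Ordinary column copies send it $1$, and default copies send it $0$.

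There are two banks of $h$ one-bit memories, initially zero. A memory XORs an incoming bit into its state and returns the result to the controller. Sending $0$ reads it. At the start of step $s$, the banks hold $u_{s-1}$ and $u_s$, in alternating roles.

For each $g$ there is a complete binary tree of depth $h$, whose internal nodes store a pointer to a child. A message $(\mathsf{set},j,e)$ follows the pointers to depth $j-1$, sets the pointer there to $e$, and returns control to the controller. A message $(\mathsf{go},j)$ follows them to a leaf $u$, which jumps to the copies of row $(g,u,j)$.

In step $s=(i-1)w+g$, the controller reads the bits of $u_s$ and sets the corresponding path in tree $g$ from the top down. For each $j$, it then sends $(\mathsf{go},j)$ and XORs the returned bit into bit $j$ of the other bank. The steps of an epoch consume $hw$ column copies. At its end, the controller makes $\mu w$ further jumps to the copies of that epoch's columns, which exhausts them. This schedule depends only on the controller's activation count.

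During epoch $i$, all columns of earlier epochs are visited. Provided copies remain, row $(g,u_s,j)$ therefore leads to column $(i,p_j(c_s))$ if $b_j(c_s)=1$, and to $(i,w+1)$ otherwise. So the network follows (2), and the visited columns reveal the bits $b(c_s)$.

The values $(b(c_s),p(c_s))$ are independent and uniform, because $c_s$ is determined by earlier layers. The same follows for $u_2,u_3,\dots$. Apart from the first step, the number of uses of a row is thus binomial with mean at most $1$. That of an ordinary column is binomial with mean at most $h$. With probability $1-o(1)$, no row or ordinary column is needed more than $\mu$ times.

On this event, a tree node above $z$ leaves is activated at most $2h\mu z$ times. The trees need $O(h^2\mu\ell)$ activations in total, each costing $O(h^2)$ vertices. This dominates the rest of the construction. The total is $O(\ell\log^6n)\le m$, and we pad with isolated vertices. ∎

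### D.3 The Cost of Following the Chain

*Proof of Theorem 2.* Run $\mathcal T$ on $G=G(b,p)$. Substitute the constant entries into its terms. Identify the equal entries in (3), calling them *entry $(c,j,y)$*, and ignore terms that become unsatisfiable. Call this entry *active* if $p_j(c)=y$.

There is a constant $K$ such that, with probability $1-o(1)$, every term mentions at most $K$ active entries. Indeed, the failure probability is at most $n^{O(1)}(O(\log n)/w)^{K+1}$, and $w\ge n^{1/3}$. Denote this event by $\mathcal G$. It depends only on $\mathcal T$ and $p$.

We follow the run with an *examiner*, who knows $\mathcal T$ and $p$ and learns $b(c)$ by *opening* $c$. The examiner scans each list in order. It skips a term if some literal is false, given the opened cells and the fact that inactive entries are zero. Otherwise it *tests* the term by opening every unopened cell in which the term mentions an active entry. This determines the term's value. If the term is true, the test *succeeds* and the list is answered.

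Given the examiner's history, unopened bits are independent and uniform. On $\mathcal G$, each test opens at most $K$ cells and succeeds with conditional probability at least $2^{-K}$. There are at most $Q$ successes, so
$$\mathbb E[\#\text{tests}\cdot\mathbb 1_{\mathcal G}]\le2^KQ.\tag{4}$$

*All chain cells are opened with probability $1-o(1)$.* The final history determines both the output and the first unopened chain cell, if there is one. That cell's bits are still uniform, so the decoding in Lemma 9 is then wrong with conditional probability at least $1/2$. Its overall error probability is $o(1)$, which proves the assertion.

*Few chain cells are opened in advance.* Call $s$ *early* if some earlier chain cell is unopened at the start of the test that opens $c_s$.

Before a test, let $c_{s'}$ be the first unopened chain cell, if any. The history determines it and the cells about to be opened. Condition also on all bits outside $c_{s'}$. The chain then follows a uniformly random continuation of $c_{s'}$. Unless $c_{s'}$ is bad, any given cell in a later layer is on the chain with probability at most $\mu/R$. At most $\ell R$ cells are ever opened, so (4) and Lemma 7 give
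$$\mathbb E[\#\text{early}\cdot\mathbb 1_{\mathcal G}]\le K2^KQ\mu/R+o(1).\tag{5}$$

*Few of the others are opened quickly.* Let $t_s$ be the index of the list during which $c_1,\dots,c_{s-1}$ have first all been opened, with $t_1=1$. Put
$$\Delta=\left\lfloor\frac{w}{2^{K+4}hk}\right\rfloor\ge1.$$
Call $s$ *quick* if it is not early and $c_s$ is opened during one of the lists $t_s,\dots,t_s+\Delta-1$.

Fix $s$. Condition on $\mathcal T$ and on the bits and positions of all cells other than $c_s$. This leaves $p(c_s)$ uniform, since earlier layers determine which cell is $c_s$. Let $G^0$ be $G$ with all entries of $c_s$ set to zero. Consider a reference examination of $G^0$ that treats those entries as inactive. It is fixed by the conditioning.

The real and reference examinations agree until the test that opens $c_s$. A term skipped in the real one is also skipped in the reference, and a tested term with no active entry of $c_s$ is treated identically. If $s$ is quick, that test therefore belongs to one of $\Delta$ specified lists in the run on $G^0$.

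The graph $G^0$ is independent of $\mathcal T$. So, except with overall probability $n^{-9}$, the algorithm is $k$-local at $G^0$. The locality sets of those $\Delta$ lists then contain copies of at most $\Delta k$ columns, all fixed by the conditioning.

Suppose $s$ is quick and the test opening $c_s$ succeeds. We claim that one of these columns is $(i,p_j(c_s))$ for some $j$, where $i$ is the epoch of $s$. Otherwise $G$ and $G^0$ agree on $U\times U$ for the list in question. Its answer on $G$ would then equal its answer on $G^0$, and would mention only entries in $U\times U$. But that answer mentions an active entry of $c_s$, a contradiction.

The probability that $s$ is quick and this test succeeds is thus at most $h\Delta k/w+n^{-9}$. Whether a test makes $s$ quick is determined before its outcome. On $\mathcal G$ it succeeds with conditional probability at least $2^{-K}$. Hence
$$\Pr[s\text{ is quick},\ \mathcal G]\le2^K(h\Delta k/w+n^{-9})\le1/16+o(1).\tag{6}$$

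*Combining the estimates.* Suppose $Q\le\ell R/(K2^{K+4}\mu)$. By (5), (6) and Markov's inequality, with positive probability all chain cells are opened and at most $\ell/2$ steps are early or quick. Every other step satisfies $t_{s+1}\ge t_s+\Delta$. Since $t_1\le\dots\le t_{\ell+1}\le Q$, we obtain $Q\ge\ell\Delta/2$. In all cases,
$$Q=\Omega\!\left(\ell\min\left\{\frac R\mu,\frac w{hk}\right\}\right).$$
This is (1). Substituting $Q=LHT$, $m=n2^{-O(\sigma)}$ and $k=O(d\log n)$ proves the theorem. ∎

## Appendix E. Realizing the Upper Bound

### E.1 A Vector Machine

A *vector machine* has a constant-length program, constantly many registers in $\mathbb Z^D$, and a memory of such vectors, initially zero. Scalars occupy first coordinates. All numbers, addresses and running times are bounded by $n^{O(1)}$. An instruction can:

- apply a fixed integer affine map to the registers;
- read or write a register coordinate whose index is held in another register;
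- branch on a scalar's sign, or print a scalar;
- load or store a vector;
- *attend*, that is, fetch the leftmost prompt vector $x_{uv}\in\mathbb Z^D$ maximizing $\langle q,x_{uv}\rangle$, for a designated register $q$.

Repeated doubling implements scalar multiplication and division in $O(\log^2n)$ instructions without using memory.

**Lemma 10.** *A standard decoder with two heads, constantly many layers, and dimension and feed-forward width $O(D)$ simulates each instruction in $\tilde O(1)$ steps, using $O(\log n)$-bit integers.*

*Proof.* Before each store, let the program compute the square of the address. A generated token holds the constant $1$, the registers, a one-hot program counter, an output field, and a record of the latest store. The record consists of the address $a$, its square, a serial number $t$ and the stored vector. In $y_0$ it is zero. Prompt vectors and a prompt flag occupy separate coordinates.

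Only the first layer uses attention. Let $\Gamma\ll\Gamma'$ be sufficiently large powers of $n$. One head scores prompt tokens by $\Gamma+\langle q,x_{uv}\rangle$ and other tokens by zero. This implements the attend instruction.

For a requested address $a'$, the second head scores records by
$$\Gamma'+\Gamma(2aa'-a^2)+t,$$
and prompt tokens by zero. It returns the latest record at $a'$ if one exists. The program compares the two addresses and uses zero on a mismatch.

The remaining work uses a constant number of ReLU layers. For integers $z$ with $|z|\le\Gamma$ and bits $e$,
$$\mathbb 1[z>0]=\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1),$$
$$ez=\operatorname{ReLU}(z-\Gamma(1-e))-\operatorname{ReLU}(-z-\Gamma(1-e)).$$
These identities compute one-hot indices, perform indexed reads and writes, and select the current instruction's result, with $O(D)$ units. After halting, the decoder idles. ∎

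### E.2 Probing a Submatrix

We call a vertex a *row* when it is the tail of a possible edge, and a *column* when it is the head. Split the columns into consecutive blocks of size $\beta=\lfloor d/(C''\log n)\rfloor\ge1$, for a large constant $C''$.

There are $\nu=\lceil2\log n\rceil+4$ functions $f_i:[n]\to[\beta]$ such that, on every set of $x\le\beta$ rows, some $f_i$ takes at least $x/4$ values. To see this, choose them at random. If one takes fewer values, more than $3x/4$ rows repeat an earlier value while fewer than $\beta/4$ values are in use. This has probability at most $2^x4^{-3x/4}=2^{-x/2}$. Finally, $\sum_{x\ge1}n^x2^{-\nu x/2}<1$.

A *batch* is a set $X$ of rows on which some specified $f_i$ is injective. A *probe* takes a batch $X$ and a subset $Y$ of one block. It returns the first edge in $X\times Y$, or reports that there is none.

If $v$ has offset $o$ in block $j$, let $x_{uv}$ contain
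$$1,\ u,\ u^2,\ v,\ a_{uv},\ j,\ j^2,\ e_o,\qquad\text{and}\qquad f_i(u),\ e_{f_i(u)},\ ue_{f_i(u)}\quad(i\le\nu).$$
Thus $D=O(\beta\log n)$, and the decoder of Lemma 10 fits in dimension $d$. Attending with score $2uu'-u^2$ fetches the hash values of a row $u'$.

For a probe, let $\xi_t$ be the member of $X$ with hash value $t$, or $0$ if there is none. Let $J$ be the block containing $Y$, and let $\eta\in\{0,1\}^\beta$ indicate $Y$. The score
$$a_{uv}+\eta_o-(j-J)^2-(u-\xi_{f_i(u)})^2$$
is linear in $x_{uv}$. It equals $2$ precisely on the edges in $X\times Y$, and is smaller elsewhere. A probe, a change to one member of $X$, and a change to $J$ and a stored mask $\eta$ therefore each take $\tilde O(1)$ instructions.

Any set $W$ of rows can be split into $O(|W|/\beta+\log n)$ batches in $\tilde O(|W|)$ instructions. Repeatedly take $\beta$ remaining rows, or all of them if fewer remain. Try every $f_i$, and extract one row per value of the best function.

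### E.3 Maintaining Unvisited Neighbors

*Proof of Theorem 3.* Group the blocks into intervals of $w=\beta\lceil\sqrt{n/\beta}\rceil$ columns. A column is *live* until its vertex is visited. For each row and interval, we maintain a live out-neighbor in that interval, called its *witness*, or the fact that none exists.

To find a row's least live out-neighbor, locate its first interval with a witness and probe that interval's blocks. DFS and BFS each need at most $2n$ such operations, at total cost
$$\tilde O(n^2/w+nw/\beta).\tag{7}$$
It remains to maintain the witnesses. Fix one interval. Neighbors below are out-neighbors in this interval.

*Pools.* Put $c=2^\sigma$, and let $\kappa\le\sigma+1$ be the least positive integer with $c^\kappa\ge w$. Rows are kept in *pools*. A pool has a level $i\in[\kappa]$ and a quota $q$, which bounds the number of rows that ever join it. Initially all rows join one pool of level $\kappa$ and quota $n$.

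A column is *full* in a pool once it has been chosen as a witness there $\lceil2q/c^{i-1}\rceil$ times. A row keeps its witness as long as that witness is live. Hence, at all times,
$$\#\{\text{live full columns in the pool}\}\le c^{i-1}/2.\tag{8}$$

*Sweeps.* To find witnesses for a set $W$ of rows in a pool, split $W$ into batches and take each batch through the blocks. In each block, repeatedly probe the live columns that are not full. On finding an edge $(u,v)$, assign $v$ to $u$, remove $u$ from the batch, and update the count of $v$. On failure, proceed to the next block.

We store a mask of live columns for each block, and a mask of live full columns for each pool and block. Their difference is the mask needed by the probe. A sweep thus costs
$$\tilde O\bigl(|W|+(1+|W|/\beta)\,w/\beta\bigr).\tag{9}$$

All live neighbors of a row left over by the sweep are full. At level $1$, (8) shows that such a row has no live neighbor, and we record this permanently.

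At level $i>1$, leftover rows move to child pools of level $i-1$ and are swept there. To choose the children, let $F$ count the columns that have ever become full in the parent. Call $\lfloor2F/c^{i-1}\rfloor$, evaluated at the end of the sweep, its *period*. Each period has fresh children with quotas $1,2,4,\dots$, created as needed and filled in turn.

We sweep the initial pool once. Whenever a column is visited, we update the masks and sweep the rows that used it, separately in each affected pool. Linked lists identify these pools and rows. This maintains all witnesses correctly.

*Counting the work.* Each pool of level $i$ has a *range* of at most $c^i$ columns containing all the live neighbors its rows have when they join. The initial pool has the interval as its range. For a child, take all columns that are live and full in the parent at the end of some sweep in the relevant period. If the parent has level $i$, (8) bounds those present at the first such moment by $c^{i-1}/2$. Fewer than $c^{i-1}/2$ more become full within the period. This proves the assertion. Ranges are used only in the analysis.

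All witnesses in a pool lie in its range, so $F\le c^i$ and there are at most $2c+1$ periods. Each has at most $\log n+1$ children. With $\lambda=3(\log n+1)$, there are at most $(c\lambda)^{\kappa-i}$ pools of level $i$. Therefore
$$S:=\sum_{\text{pools}}c^{\text{level}}\le\kappa c^\kappa\lambda^\kappa\le\kappa c\lambda^\kappa w.$$

A row joins at most one pool per level. The quotas created in one period sum to at most twice the number of rows moved in it. Quotas consequently sum to at most $2n$ on each level, and the number of witness assignments is at most
$$\sum_{\text{pools}}c^i\left\lceil\frac{2q}{c^{i-1}}\right\rceil\le4\kappa cn+S.$$

Every appearance of a row in a sweep ends either in an assignment or in its permanent departure from that level. So the sizes $|W|$ sum to at most $Zn$, for some $Z=2^{O(\sigma\log\log n)}$.

Visits directly cause at most $S$ sweeps, one for each pair of a pool and a column in its range. Each sweep causes at most $\lambda$ sweeps on the next level. There are thus at most $(S+1)\kappa\lambda^\kappa\le Zw$ sweeps, after enlarging the constant in $Z$.

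By (9), one interval costs $\tilde O(Z(n+w^2/\beta+nw/\beta^2))$. Summing over the $O(n/w)$ intervals and adding (7) gives
$$\tilde O\!\left(Z\left(\frac{n^2}{w}+\frac{nw}{\beta}+\frac{n^2}{\beta^2}\right)\right).$$
Since $w=\Theta(\sqrt{n\beta})$ and $\beta=\Theta(d/\log n)$, Lemma 10 gives the stated decoder. ∎
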